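# A Short Proof of the Inapproximability of Power Allocation with Inelastic Demands in AC Electric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The complex-demand knapsack problem models the allocation of apparent power among users with inelastic demands. Let $\phi$ be the largest phase angle of a demand. Khonji, Chau and Elbassioni proved that, unless P=NP, there is no $(\alpha,1)$-approximation for $\phi\in[\frac{\pi}{2}+\varepsilon,\pi]$, and no bi-criteria $(\alpha,\beta)$-approximation when $\phi$ ranges over an exponentially small interval ending at $\pi$. Here all parameters have polynomial length. We derive both statements from one reduction with real demands and unit utilities, whose analysis needs only that an integer of absolute value below one is zero. We also give a short proof for a prescribed angle $\phi$ whose tangent has polynomial length. It covers every such $\phi\in(\frac{\pi}{2},\pi)$ when no capacity violation is allowed, and every such obtuse $\phi$ with $|\tan\phi|\le 2^{-n}/\beta$ in the bi-criteria case, where $n$ is the number of users.

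**Keywords**—Smart Grid, Complex-Demand Knapsack Problem, Subset Sum, Hardness of Approximation.

## I. INTRODUCTION

An operator of an AC (alternating current) system must decide which customers to serve when supply is limited. Each demand is a complex number, made up of active and reactive power, and the supply limits the magnitude of the total. An inelastic demand is served either in full or not at all. Maximizing utility under these rules is the *complex-demand knapsack* problem (CKP) of Yu and Chau [11].

Demands that make an obtuse angle can partly cancel each other. Khonji, Chau and Elbassioni [7] showed that this makes CKP inapproximable unless P=NP. Their main theorem has two parts: one for algorithms that respect the capacity, and one for algorithms that may exceed it by a factor $\beta$. The proof encodes subset sum in the complex plane and grades the utilities according to the approximation ratio. It then expands the squared capacity constraint in both directions of the reduction, and solves the resulting inequality for the angle.

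In this paper, we show that one observation suffices for both parts. If the demands are integers and the capacity is $1/(2\beta)$, then even the relaxed constraint forces the total demand to be zero. Hence an algorithm that serves anyone at all has solved subset sum. This argument needs no plane geometry, no gap between utilities, and no separate treatment of the two parts (Theorem 4.1).

That reduction uses the angle $\pi$, which belongs to both ranges in the theorem. The proof in [7] also gives hardness at angles below $\pi$, so we prove this stronger form as well (Theorem 4.2), for angles whose tangent has polynomial length. The bi-criteria part requires $|\tan\phi|\le 2^{-n}/\beta$ and follows from the same observation. The other part uses the instance of [7], and its analysis reduces to the fact that $|z|\le\mathrm{Im}(z)$ forces $\mathrm{Re}(z)=0$.

Sec. II reviews earlier work, and Sec. III fixes the definitions. Sec. IV contains the proofs, and Sec. V concludes.

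## II. RELATED WORK

For demands in one quadrant, Yu and Chau [11] gave a $\frac12$-approximation and ruled out an FPTAS unless P=NP. The latter result also appears, under another name for the problem, in Woeginger [10]. Chau, Elbassioni and Khonji [1] obtained a PTAS for this case, and a bi-criteria FPTAS for angles bounded away from $\pi$. The monograph [3] surveys the area.

The closest work is Theorem 4.1 of [7], which reappears with essentially the same proof as Theorem 4.1 of [2]. From those papers we take the use of subset sum, the choice of demands, the appeal to integrality, and the tangent capacity circle in Theorem 4.2(i). Writing the target of subset sum as a negative item is folklore. Deducing inapproximability from an NP-hard search problem is also standard (see, e.g., [9]). Our contribution is to choose the capacity independently of the angle in the bi-criteria case, and to simplify the analysis. Hardness in networks, which is studied in [7], [8], is not considered here.

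## III. PROBLEM DEFINITIONS AND NOTATIONS

### A. Complex-demand Knapsack Problem

An instance has users $\mathcal N=\{1,\dots,n\}$ and a capacity $C>0$. User $k$ has a utility $u_k\ge0$ and a demand $d_k\in\mathbb C$. All data are rational and written in binary. For $S\subseteq\mathcal N$, let $u(S)\triangleq\sum_{k\in S}u_k$, and call $d(S)\triangleq\sum_{k\in S}d_k$ the *load* of $S$. The problem is

$$\text{(CKP)}\qquad \max_{S\subseteq\mathcal N}\ u(S)\quad\text{subject to}\quad |d(S)|\le C. \tag{1}$$

Its optimal value is denoted by OPT. As in [7], a single demand may exceed $C$ in magnitude, $d_1$ is a positive real number, and all arguments are non-negative. We write $\mathrm{CKP}[\phi_1,\phi_2]$ for the instances with $\phi_1\le\max_k\arg(d_k)\le\phi_2$.

### B. Approximation Algorithms

*Definition 3.1:* Let $\alpha\in(0,1]$ and $\beta\ge1$. An $(\alpha,\beta)$-approximation is a polynomial-time algorithm that returns a set $S$ with

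$$|d(S)|\le\beta C\quad\text{and}\quad u(S)\ge\alpha\cdot\mathrm{OPT}. \tag{2}$$

The parameters $\alpha,\beta$ and the angles may depend on $n$. A parameter has *polynomial length* if it is a rational number that can be computed from $n$ in time polynomial in $n$.

### C. Subset Sum

An instance of SUBSUM consists of positive integers $a_1,\dots,a_m$ and $B$. A *solution* is a set $T\subseteq\{1,\dots,m\}$ with $\sum_{k\in T}a_k=B$. Deciding whether a solution exists is NP-complete [4], [6], and this is the only outside result we use. A proposed solution is easy to check. Thus, a polynomial-time algorithm that finds a solution whenever one exists implies P=NP.

## IV. HARDNESS OF POWER ALLOCATION IN AC ELECTRIC SYSTEMS

We begin with the main theorem of [7]. Our proof needs no restriction on the length of $\alpha$, $\varepsilon$ or $\varepsilon'$. In particular, $\varepsilon'$ may be exponentially small in $n$.

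*Theorem 4.1:* Let $\alpha\in(0,1]$, let $\beta\ge1$ have polynomial length, and let $\varepsilon,\varepsilon'\in(0,\frac\pi2]$. Unless P=NP,

- $\mathrm{CKP}[\frac\pi2+\varepsilon,\pi]$ has no $(\alpha,1)$-approximation;
- $\mathrm{CKP}[\pi-\varepsilon',\pi]$ has no $(\alpha,\beta)$-approximation.

Both statements hold even if every utility is 1 and every demand but one is a positive real number.

*Proof:* Given a SUBSUM instance, take $n\triangleq m+1$ users of utility 1, with

$$(d_1,\dots,d_n)\triangleq(a_1,\dots,a_m,-B),\qquad C\triangleq\frac1{2\beta},$$

where $\beta=1$ for the first statement. The largest argument is $\pi$, so the instance lies in both classes. Let $S$ be the output of an $(\alpha,\beta)$-approximation.

Suppose SUBSUM has a solution $T$. Then $T\cup\{n\}$ has load 0, so $\mathrm{OPT}>0$ and $S$ is nonempty. The load of $S$ is an integer of absolute value at most $\beta C=\frac12$, so it is 0. Since the $a_k$ are positive, $S$ contains $n$, and $S\setminus\{n\}$ is a solution. Hence P=NP. ■

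The next theorem prescribes the angle exactly, so the hardness does not depend on the endpoint $\pi$.

*Theorem 4.2:* Let $\alpha\in(0,1]$. Let $\phi\in(\frac\pi2,\pi)$ and $\beta\ge1$ be such that $s\triangleq-\tan\phi$ and $\beta$ have polynomial length. Unless P=NP,

- (i) $\mathrm{CKP}[\phi,\phi]$ has no $(\alpha,1)$-approximation;
- (ii) if $s\le 2^{-n}/\beta$ for all $n$, then $\mathrm{CKP}[\phi,\phi]$ has no $(\alpha,\beta)$-approximation, even if every utility is 1.

Both statements hold even if every demand but one is a positive real number.

*Proof:* We may assume $B\le2^m$, since appending $\lceil\log_2B\rceil$ copies of $B+1$ to the list does not change the solutions. Keep $n=m+1$ and $d_k=a_k$ for $k\le m$, and let

$$d_n\triangleq-B+\mathbf ih,\qquad h\triangleq sB,\qquad u_n\triangleq1,$$

so that $\arg(d_n)=\phi$. In each part below we choose $C\ge h$.

Suppose SUBSUM has a solution $T$. Then $T\cup\{n\}$ has load $\mathbf ih$ and is feasible, so the output $S$ of the approximation algorithm has positive utility. It suffices to show that $\mathrm{Re}\,d(S)=0$, because then, as before, $S$ contains $n$ and $S\setminus\{n\}$ is a solution.

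(i) Let $C\triangleq h$ and $u_1=\dots=u_m\triangleq0$. Then $n\in S$, so $\mathrm{Im}\,d(S)=C\ge|d(S)|$. Hence $\mathrm{Re}\,d(S)=0$.

(ii) Let $C\triangleq\frac1{2\beta}$ and $u_1=\dots=u_m\triangleq1$. Here $h\le2^{m-n}/\beta=C$, as required. Now $\mathrm{Re}\,d(S)$ is an integer of absolute value at most $\beta C=\frac12$. Hence it is 0. ■

### Discussion

*Range of angles.* Every fixed interval of positive length in $[\frac\pi2,\pi]$ contains an obtuse angle with rational tangent, so part (i) applies to each such interval. For $\varepsilon>0$ of polynomial length, the choice $s=1/\varepsilon$ gives hardness at the angle $\frac\pi2+\arctan\varepsilon\le\frac\pi2+\varepsilon$. Part (ii) applies, for example, at the angle $\pi-\arctan(2^{-n}/\beta)$.

The calculation in [7] also yields the instance-dependent condition $(\beta^2-1)h^2<1$, which is less restrictive than that of part (ii). Neither theorem needs it, but it can be read off from the instance of part (i). There, $n\in S$ and $|d(S)|\le\beta h$ give $(\mathrm{Re}\,d(S))^2\le(\beta^2-1)h^2<1$, so the integer $\mathrm{Re}\,d(S)$ is again 0.

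*Positive utilities.* If zero utilities are disallowed and $\alpha$ has polynomial length, replace them in part (i) by $\alpha/n$, as in [7]. The first $m$ users then have total utility below $\alpha$, while $u(S)\ge\alpha$. So $n\in S$ still holds.

*Why part (i) needs unequal utilities.* At a fixed angle $\phi<\pi$, unit utilities admit a constant-factor approximation. We sort by magnitude as in [8], and use a bound that also underlies the greedy algorithm of [5]. Fix an integer $K\ge1/\cos(\phi/2)$. Projecting the demands onto the ray of argument $\phi/2$ shows that every feasible set $S$ satisfies $\sum_{k\in S}|d_k|\le KC$.

Try every set of at most $K$ users and, for each $j$, the $j$ demands of smallest magnitude. Return the largest feasible set found. If $\mathrm{OPT}\le K$, this is optimal. Otherwise, let $j=\lfloor\mathrm{OPT}/K\rfloor\ge\mathrm{OPT}/(2K)$. The $j$ smallest magnitudes sum to at most $(j/\mathrm{OPT})\,KC\le C$, so those $j$ users are feasible. This is a $(\frac1{2K},1)$-approximation.

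## V. CONCLUSION AND FUTURE WORK

Both parts of the main theorem of [7] follow from a single reduction on the real line with unit utilities. At a prescribed angle, under the conditions of Theorem 4.2, each part needs one elementary fact: $|\mathrm{Re}(z)|\le|z|$ together with integrality for the bi-criteria part, and the equality case of $\mathrm{Im}(z)\le|z|$ for the other. A natural next step is to ask whether the hardness results for electric networks [7], [8] have equally short proofs with unit utilities.
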